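# Randomized Smoothing on Moving Feasible Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety filter returns an action from a feasible set. Gaussian certificates for projection and conditioning keep that set fixed, although it is usually computed from the observation under attack. We certify filters whose $m$ convex constraints all move. The method perturbs the constraint thresholds and runs the original filter on the perturbed set. Ordinary smoothing pays for all $m$ thresholds. We show that only the constraints near the output need to be paid for.

For projection, or any convex optimization in $d$ variables, a feasibility margin $\varepsilon$ gives the full Gaussian event comparison at an $\ell_\infty$ scale of order $\varepsilon/(\sqrt d\log m)$. For Gaussian conditioning with occupancy $e^{-H}$, the scale is of order $\varepsilon/\sqrt{H\log(em/H)}$ when $H\le m\le e^H$, in any dimension. We determine the best scale of any randomized filter, up to a universal constant, for all $m$, $H$, and failure probabilities. The answer is Spencer's discrepancy function, and conditioning attains it. The results give trajectory certificates under observation attacks and the optimal error for convex programs with private thresholds.

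## 1 Introduction

Conditioning Gaussian noise on a convex set preserves the smoothing certificate of Cohen et al. (2019) when the center moves. Suppose that the set moves instead. A controller samples almost uniformly from a box of side two in a thousand dimensions. A sensor error shifts every face by $0.01$. The old and new boxes share less than one percent of their volume. No constraint has changed much, yet the two action laws are almost disjoint.

Khilji, Furutanpey, and Dustdar (2026) characterize the Gaussian comparison for a fixed retained set. They leave input-dependent sets open, and their trajectory theorem excludes attacks that reach the verifier. An attack on the observation usually does reach it.

Let $m$ be the number of constraints. Suppose that tightening each by $\varepsilon$ leaves Gaussian mass $e^{-H}$. There are two immediate repairs. Gaussian noise on the thresholds certifies $\ell_\infty$ shifts of order $\varepsilon/\sqrt{m\log m}$. An exponential penalty on violations certifies shifts of order $\varepsilon/H$. The first pays for every constraint. The second pays for the full change in the normalizer.

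This leaves two questions. Which constraints does a filter have to pay for, and what is the largest radius that any filter can certify?

The output answers the first question. A convex optimizer reveals a few thresholds exactly and gives only a lower bound on each of the others. A conditioned Gaussian also depends on all thresholds through its normalizer. Concavity of log occupancy gives that dependence a favorable sign.

Discrepancy answers the second. Define
$$
D(m,H)=\begin{cases}\sqrt m,& m\le H,\\[2pt] \min\{H,\sqrt{H\log(em/H)}\},& m>H.\end{cases}
$$
This is the order of the worst discrepancy of $m$ sets on $H$ points (Spencer, 1985). With infeasibility probability $\delta$, the optimal scale has order
$$
\frac{\varepsilon}{\sqrt{D(m,H)^2+\log(1/\delta)}}.
$$

**Contributions.**

- We certify the exact optimizer of a convex program with perturbed thresholds. The constants are explicit and involve no diameter, curvature, or condition number (Theorem 2).
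- We attain the displayed scale by Gaussian conditioning and prove that no filter does better (Theorems 3 and 4). The main tool is an exponential inequality that charges only nearly active constraints.
- We cover constraints that change shape (Proposition 5) and derive consequences for trajectories and private optimization (Section 5).

## 2 Filters with moving constraints

Let $\mathcal Z\subseteq\mathbb R^d$ be closed and convex with nonempty interior. Let $g_1,\dots,g_m:\mathbb R^d\to\mathbb R$ be convex. An observation determines a center $a\in\mathbb R^d$ and thresholds $\theta\in\mathbb R^m$. Define
$$
K_\theta=\{z\in\mathcal Z:g(z)\le\theta\},\qquad G_a=\mathcal N(a,\sigma^2I),\qquad \zeta(a,\theta)=G_a(K_\theta).
$$
Vector inequalities are coordinatewise, and $\mathbf 1$ is the all-ones vector. The conditioned law is $Q_{a,\theta}=G_a(\cdot\mid K_\theta)$. It abstains if the occupancy $\zeta(a,\theta)$ is zero. Throughout, $m\ge2$, $H\ge2$, and $0<\delta\le1/10$. The letters $c,C$ denote positive universal constants.

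Let $\Phi$ be the standard normal CDF. Write $P\approx_\mu P'$ if every event $E$ satisfies
$$
\Phi\big(\Phi^{-1}(P(E))-\mu\big)\le P'(E)\le\Phi\big(\Phi^{-1}(P(E))+\mu\big).
$$
This is the Gaussian event comparison, which also defines Gaussian differential privacy (Dong et al., 2022). A family $(P_\theta)$ has *scale* $s$ if $P_\theta\approx_\mu P_{\theta'}$ with $\mu=\|\theta-\theta'\|_\infty/s$.

Comparison parameters add along a chain of laws. The relation survives common post-processing and mixing over a common random variable. We also use the following known fact.

**Fixed-set comparison** (Gopi et al., 2022, Theorem 13, and Khilji et al., 2026, Corollary 2). If $w$ is a fixed log-concave weight, the probability laws proportional to $wG_a$ and $wG_{a'}$ satisfy $\approx_\mu$ with $\mu=\|a-a'\|/\sigma$.

The relation $\approx_\mu$ forces equal null sets. Some infeasibility probability $\delta$ is therefore unavoidable when the set moves. Replacing infeasible outputs by a fallback changes each event probability by at most $\delta$.

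## 3 Active constraints control optimizing filters

A *basis partition of size $n$* is a partition of $\mathbb R^m$, up to null sets, into cells
$$
\{u:\ u_B\in S_B,\ \ u_j>\gamma_j^B(u_B)\text{ for all }j\notin B\},\qquad B\subseteq\{1,\dots,m\},\quad |B|\le n.
$$
The sets $S_B$ and functions $\gamma_j^B$ are Borel. Write $B(u)$ for the index of the cell containing $u$.

Let $X_1,\dots,X_m$ be unit exponentials and let $\eta$ be standard normal, all independent. Put
$$
U_i=\theta_i+\tau\big(\log X_i+\eta/\sqrt n\big).\tag{1}
$$

**Proposition 1 (Basis comparison).** For every basis partition of size $n\ge1$, the law of $(B(U),U_{B(U)})$ has scale $\tau/(3\sqrt n)$.

Every threshold shift is a tightening plus a common translation. The variable $\eta$ absorbs the translation. Tightening can increase the density of an output only through its basis coordinates. Appendix B gives the proof.

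Now let $\mathcal Z$ be compact and let $f:\mathbb R^d\to\mathbb R$ be convex. Minimize $(t,f(z),z_1,\dots,z_d)$ lexicographically subject to
$$
z\in\mathcal Z,\qquad t\ge0,\qquad g(z)\le u+t\mathbf 1.
$$
Write $A_f(u)$ for the optimal $z$. It minimizes $f$ over $K_u$ whenever that set is nonempty.

**Theorem 2 (Convex optimization with moving thresholds).** Draw $U$ from (1) with $n=d+1$ and $\tau=\varepsilon/(4\log(3m/\delta))$. Let $P_\theta$ be the law of $Z=A_f(U-\frac\varepsilon2\mathbf 1)$. For all $\theta,\theta'$,
$$
P_\theta\approx_\mu P_{\theta'},\qquad \mu=\frac{12\sqrt{d+1}\,\log(3m/\delta)}{\varepsilon}\,\|\theta-\theta'\|_\infty.
$$
If $K_{\theta-\varepsilon\mathbf 1}$ is nonempty, then with probability at least $1-\delta$,
$$
Z\in K_\theta\qquad\text{and}\qquad f(Z)\le\min_{K_{\theta-\varepsilon\mathbf 1}}f.
$$

The projection filter takes $f=\|\cdot-Y\|^2$ with $Y\sim G_a$. For fixed thresholds it is a post-processing of $Y$. A simultaneous center shift therefore adds $\|a-a'\|/\sigma$ to $\mu$.

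## 4 Certifying the conditioned filter at the optimal scale

Conditioning has no finite basis, but it achieves a better rate. It also allows log occupancy to replace dimension. Define
$$
\mathcal H_\varepsilon(a,\theta)=\min\left\{\log\frac1{\zeta(a,\theta-\varepsilon\mathbf 1)},\ \ d+\frac{\operatorname{dist}(a,K_{\theta-\varepsilon\mathbf 1})^2}{2\sigma^2}\right\}.\tag{2}
$$
An input is *admissible* if $\mathcal H_\varepsilon(a,\theta)\le H$. Raising thresholds preserves admissibility. Put
$$
L=\sqrt{D(m,H)^2+2\log(1/\delta)}.
$$
Let $\rho_k$ be the density proportional to $(1-x^2)^k$ on $(-1,1)$.

> **Algorithm 1. Conditioning on a randomly tightened set**
>
> *Fixed inputs:* $g,\mathcal Z,\sigma,\varepsilon,H,\delta$. *Observed inputs:* $a,\theta$. The noise variables are independent.
>
> 1. Draw $\eta\sim\mathcal N(0,1)$.
> 2. If $m\le H$, set $k=2$, $W=0$, and $R=1+|\eta|/L$.
> 3. If $m>H$, set $k=\lceil8\log(em/H)\rceil$, $W=|\eta|/L$, and $R=(3+\xi_0)/2$ with $\xi_0\sim\rho_{\lceil4L^2\rceil}$.
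> 4. Draw $\xi_1,\dots,\xi_m\sim\rho_k$ and set $U=\theta+\frac\varepsilon6\big((W-3)\mathbf 1+R\xi\big)$.
> 5. Return $Z\sim Q_{a,U}$.

Write $P_{a,\theta}$ for the output law.

**Theorem 3 (Conditioning on a moving set).** For all admissible inputs $(a,\theta)$ and $(a',\theta')$,
$$
P_{a,\theta}\approx_\mu P_{a',\theta'},\qquad \mu=\frac{\|a-a'\|}{\sigma}+\frac{CL}{\varepsilon}\,\|\theta-\theta'\|_\infty.
$$
With probability at least $1-\delta$, we have $K_{\theta-\varepsilon\mathbf 1}\subseteq K_U\subseteq K_\theta$ and $Z\in K_U$.

The proof transports each noisy threshold with the perturbation, except when its constraint is nearly tight at $Z$. Slack constraints then contribute nothing. Concavity of log occupancy removes the second-order cost of the normalizer. A second use of the same transport bounds the number of nearly tight constraints by order $H/k$. Each costs order $k^2$, for a total of $kH$. The shared variables $W$ and $R$ handle rare events and the endpoints of the noise. Appendix C gives the proof.

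Suppose the center is fixed and admissibility holds through the first term of (2). The proof then uses convexity only through concavity of $\theta\mapsto\log\zeta(a,\theta)$. It applies to any measurable constraints with that property.

**Theorem 4 (Sharpness over all filters).** For all $m,H,\delta,\varepsilon$, there are a Gaussian $G_a$ and $m$ linear constraints with the following property. If a family $(P_\theta)$ has scale $s$ on the admissible inputs and satisfies $P_\theta(K_\theta)\ge1-\delta$ on each of them, then
$$
s\le C\varepsilon/L.
$$
This remains true if admissibility requires both terms in (2) to be at most $H$.

Appendix D gives the construction.

**Constraints that change shape.** An observation may also rotate or bend a constraint. Absorb the thresholds into $g$, so that the feasible set is $\{z\in\mathcal Z:g(z)\le0\}$. Put
$$
H'=H+\log(1/\delta),\qquad \Gamma=2H'/\varepsilon,\qquad \kappa=2\log(m+1)/\varepsilon,
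$$
and define the soft filter
$$
\widetilde P_{a,g}(dz)\propto 1_{\mathcal Z}(z)\,e^{-\Psi(g(z))}G_a(dz),\qquad \Psi(y)=\frac\Gamma\kappa\log\Big(1+\sum_ie^{\kappa(y_i+\varepsilon)}\Big).
$$

**Proposition 5 (Deformation comparison).** Let $g,\bar g$ be convex constraint vectors. Suppose that on $\mathcal Z$ each $\bar g_i-g_i$ is bounded in absolute value by $\Delta_0$ and is $\Delta_1$-Lipschitz. Then $\widetilde P_{a,g}\approx_\mu\widetilde P_{a',\bar g}$ with
$$
\mu=\frac{\|a-a'\|}\sigma+\frac{\sqrt{2\pi}}\varepsilon\Big(\Delta_0\sqrt{H'\log(m+1)}+\sigma\Delta_1H'\Big).
$$
If $G_a\{z\in\mathcal Z:g(z)\le-\varepsilon\mathbf 1\}\ge e^{-H}$, the output is feasible with probability at least $1-\delta$.

Appendix E gives the proof.

**Which filter to use.** Theorem 2 keeps an existing solver and its objective. Theorem 3 keeps Gaussian conditioning and has the optimal scale. Proposition 5 applies when constraint normals depend on the observation.

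## 5 Consequences

**Decision radii.** Apply a fixed task rule to a filter of scale $s$. Let $p_1,p_2$ be its two largest label probabilities. The selected label is constant for
$$
\|\theta'-\theta\|_\infty<\frac s2\big(\Phi^{-1}(p_1)-\Phi^{-1}(p_2)\big).
$$
Binomial confidence bounds may replace $p_1,p_2$. For Algorithm 1 the perturbed input must be admissible. This holds up to distance $\varepsilon$ if $\mathcal H_{2\varepsilon}(a,\theta)\le H$.

**Sequential extension.** Let a causal attack alter the observation before each step, and hence both the center and the feasible set. Given the history, the results above supply a parameter $\mu_t$ for that step. Fully adaptive Gaussian composition states that a pathwise bound $\sum_t\mu_t^2\le\mu^2$ gives $\approx_\mu$ for the trace laws (Smith and Thakurta, 2022, and Koskela et al., 2023). A safety event with nominal probability $p$ thus keeps probability at least $\Phi(\Phi^{-1}(p)-\mu)$, even when the verifier is attacked.

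**Private thresholds.** Let $\mathcal Z$ be compact and put $\operatorname{val}(\theta)=\min_{z\in\mathcal Z}\max_i(g_i(z)-\theta_i)$.

**Corollary 6 (Optimal private convex feasibility).** For every $s>0$ there is a mechanism of scale $s$ on all of $\mathbb R^m$ such that, with probability at least $1-\delta$,
$$
\max_i\big(g_i(Z)-\theta_i\big)\le\operatorname{val}(\theta)+Cs\sqrt{D(m,d)^2+\log(1/\delta)}.
$$
This error is optimal in the worst case, up to a universal constant.

*Proof.* Fix $a\in\mathcal Z$, $\sigma=\operatorname{diam}\mathcal Z$, and $H=d+1$. The thresholds $\theta+(\operatorname{val}(\theta)+\varepsilon)\mathbf 1$ are always admissible and are $2$-Lipschitz in $\theta$. Apply Theorem 3 to them with $\varepsilon=2CLs$. For optimality, use the instances of Appendix D on a sufficiently large cube. There $\operatorname{val}(\theta)\le-\varepsilon$, so error at most $\varepsilon$ implies feasibility. ∎

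The corollary includes $\ell_\infty$ regression with private responses and the release of $m$ statistics that lie in a known $d$-dimensional convex body.

**Private costs.** Consider $\min\{\langle u,x\rangle:Mx=b,\ x\ge0\}$ over a nonempty polytope, where $M$ has $d$ independent rows. Remove degeneracy by the standard perturbation of $b$. A feasible basis $B$ is then uniquely optimal exactly when $u_j>M_j^\top M_B^{-\top}u_B$ for all $j\notin B$. This is a basis partition of size $d$. The exact solution under the noisy costs (1) therefore has scale $\tau/(3\sqrt d)$. For assignment between two sets of $N$ vertices, scale $s$ costs $O(sN^{3/2}\log N)$ in objective value with high probability. Releasing all $N^2$ weights with noise gives a bound of order $sN^2$.

## 6 Related work

Khilji et al. (2026) treat fixed feasible sets and identify log occupancy as the quantity governing center shifts. Here it governs motion of the set. Blum et al. (2020) and Kumar et al. (2020) show that smoothing an arbitrary function of $m$ inputs loses a factor $\sqrt m$ in $\ell_\infty$. Our results avoid this loss by using the structure of the filter.

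Muñoz Medina et al. (2021) tighten private thresholds at random to preserve feasibility, and pay for their $\ell_1$ sensitivity. Hsu et al. (2014) use multiplicative weights and pay a power of the width. A cutting-plane method that selects violated constraints with the exponential mechanism can find a feasible point at a price of about $\sqrt H\log m$. That approach replaces the filter and misses the optimal rate by an unbounded factor. Ene et al. (2026) and Chu and Zhang (2026) study a different model, in which whole constraints are private and some may be dropped.

Steinke and Ullman (2016) asked whether $m$ private statistics can be released with no logarithmic loss in $m$. Dagan and Kur (2022) and Ghazi et al. (2021) answered this for approximate privacy. The branch $m\le H$ of Theorem 3 is their rate in event-comparison form. Bounded product noise comes from Dagan and Kur, and a shared random radius appears in Steinke and Ullman. Our lower bound follows the discrepancy method of Muthukrishnan and Nikolov (2012).

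Gumbel input noise is known to charge only the selected items for top-$k$ selection (Durfee and Rogers, 2019) and spanning trees (Pagh et al., 2024). Proposition 1 extends this to every basis partition. Its density formula resembles the stopping-set identities of Zuyev (1999). The Helly bound on bases is classical (Amenta, 1994). Shared threshold noise is familiar from the sparse vector technique. Proposition 5 combines softmax smoothing with the Bregman-cost concentration inequality of Bobkov and Ledoux (2000).

## 7 Limitations and conclusion

The constant in Theorem 3 is not computed, so numerical certificates should use Theorem 2 or Proposition 5. We do not claim that the logarithm in Theorem 2 or the $\Delta_1$ term in Proposition 5 is optimal. General nonconvex constraints are not covered. The guarantees assume exact optimization or sampling, and a verified bound on how observations move the constraints. We report no experiments.

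A convex filter can be certified while all of its constraints move. Randomly tightening the set makes the nearly active constraints the only ones that cost. For Gaussian conditioning, the resulting scale is the best any filter can achieve in the worst case.

## A From scores to event comparisons

Put $I(p)=\Phi'(\Phi^{-1}(p))$. If an event probability $p(t)$ is locally Lipschitz and $|p'|\le\mu I(p)$ almost everywhere, integration gives the comparison with parameter $\mu$ between $t=0$ and $t=1$. We use the standard bound $p\sqrt{\log(1/p)}\le CI(p)$ for $p\le1/2$.

Let $F\in[0,1]$ be a random variable with mean $p>0$. Jensen's inequality under the weight $F/p$ gives
$$
\mathbb E[FX]\le\frac p\lambda\Big(\log\frac1p+\log\mathbb Ee^{\lambda X}\Big),\qquad\lambda>0.\tag{3}
$$

For explicit constants we use Theorem 1 of Zhang (2026). If $\mathbb Ee^{\lambda X}\le e^{\lambda^2\nu^2/2}$ for all real $\lambda$, then $X$ is dominated in convex order by $\nu\sqrt{\pi/2}\,\eta$. Optimizing over $t$ in $\mathbb E[FX]\le tp+\mathbb E(X-t)_+$, and doing the same for $-X$, yields
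$$
|\mathbb E[FX]|\le\nu\sqrt{\pi/2}\,I(p).\tag{4}
$$

## B Basis comparisons

**Proof of Proposition 1.** Rescale so that $\tau=1$. Condition on $\eta$ and absorb its contribution into $\theta$. Write $\gamma_i=u_i$ for $i\in B$ and $\gamma_j=\gamma_j^B(u_B)$ otherwise. Since $\Pr(U_j>y)=\exp(-e^{y-\theta_j})$, the output $(B,u_B)$ has density
$$
1_{S_B}(u_B)\exp\Big(\sum_{i\in B}(\gamma_i-\theta_i)-\sum_{i=1}^me^{\gamma_i-\theta_i}\Big).
$$
For $v\ge0$, its score in the direction $-v$ is
$$
T_v=\sum_{i\in B}v_i-\sum_{i=1}^mv_ie^{\gamma_i-\theta_i}.
$$
Let $\lambda>0$ and replace each $\theta_i$ by $\theta_i-\log(1+\lambda v_i)$. The likelihood ratio has mean one and equals
$$
\exp\Big(\sum_{i\in B}\log(1+\lambda v_i)-\lambda\sum_iv_ie^{\gamma_i-\theta_i}\Big)\ge\exp\Big(\lambda T_v-\tfrac12n\lambda^2\|v\|_\infty^2\Big).
$$
Hence $\mathbb E[e^{\lambda T_v}\mid\eta]\le\exp(n\lambda^2\|v\|_\infty^2/2)$.

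Let $\|h\|_\infty\le1$ and write $h=-(\mathbf 1-h)+\mathbf 1$. Gaussian integration by parts shows that the unconditional score in direction $h$ is
$$
Y_h=\mathbb E\big[T_{\mathbf 1-h}+\sqrt n\,\eta\ \big|\ B,U_B\big].
$$
Jensen's inequality gives $\mathbb Ee^{\lambda Y_h}\le e^{5n\lambda^2/2}$ for $\lambda>0$. Since $Y_{-h}=-Y_h$, the bound holds for all real $\lambda$. Apply (4) and use $\sqrt{5\pi/2}<3$. ∎

**Proof of Theorem 2.** Let $w_B(u_B)=(z,t)$ be the lexicographic optimum when only the constraints in $B$ are imposed. Let $w(u)$ be the full optimum. Put $\gamma_j^B(u_B)=g_j(z)-t$. Let $S_B$ be the set of $u_B$ for which every constraint in $B$ is tight at $w_B(u_B)$.

The points of $\mathcal Z\times[0,\infty)$ that are lexicographically better than $w(u)$ form a convex set $\mathcal C$. The open segment from $w(u)$ to any point of $\mathcal C$ lies in $\mathcal C$. Removing slack constraints therefore does not change the optimum. It follows that $u$ lies in the cell of $B$ exactly when $B$ is the tight set at $w(u)$.

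The set $\mathcal C$ and the $m$ constraint sets have empty intersection in $\mathbb R^{d+1}$. By Helly's theorem, at most $d+2$ of them already have empty intersection. One of these must be $\mathcal C$. Thus $w(u)=w_{B'}(u_{B'})$ for some $B'$ with $|B'|\le d+1$. For $j\notin B'$, the equation $u_j=\gamma_j^{B'}(u_{B'})$ defines a null set. Outside finitely many such sets, the tight set is contained in $B'$. The cells therefore form a basis partition of size $d+1$. The output is a function of the basis and its thresholds, so Proposition 1 gives the comparison.

With probability at least $1-\delta$, every $X_i$ lies in $[\delta/(3m),\log(3m/\delta)]$ and $|\eta|\le\sqrt{2\log(3/\delta)}$. Then $\|U-\theta\|_\infty\le2\tau\log(3m/\delta)=\varepsilon/2$. The solver receives thresholds between $\theta-\varepsilon\mathbf 1$ and $\theta$, which proves the last claim. ∎

## C Proof of the conditioning theorem

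Rescale the constraints so that $\varepsilon=6$. Fix an admissible input $(a,\theta)$ and put
$$
\psi(u)=-\log\zeta(a,u),\qquad\mathcal O=\{u:u>\theta-5\cdot\mathbf 1\}.
$$

### C.1 The slope of log occupancy

**Lemma 7.** On $\mathcal O$, the function $\psi$ is finite, convex, nonincreasing, and $H$-Lipschitz in $\ell_\infty$.

*Proof.* Monotonicity is clear. Marginals of log-concave functions are log-concave (Prékopa, 1973), which gives convexity. Let $u\in\mathcal O$ and $0<t<1$.

If the first term of (2) is at most $H$, then $0\le\psi(u)\le\psi(u-\mathbf 1)\le H$. Convexity gives $\psi(u-t\mathbf 1)\le\psi(u)+tH$.

Otherwise take $z_0\in K_{\theta-6\cdot\mathbf 1}$. The set $K_u$ contains a neighborhood of $z_0$ in $\mathcal Z$, so $\psi(u)$ is finite. Also $(1-t)K_u+tz_0\subseteq K_{u-t\mathbf 1}$. A change of variables and convexity of $\|\cdot-a\|^2$ give
$$
\psi(u-t\mathbf 1)\le\psi(u)-d\log(1-t)+t\|z_0-a\|^2/(2\sigma^2).
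$$
Minimize over $z_0$.

In both cases, letting $t\to0$ gives $\|\nabla\psi\|_1=-\langle\nabla\psi,\mathbf 1\rangle\le H$ wherever $\psi$ is differentiable. ∎

### C.2 The active-set inequality

In this subsection assume $m>H$, condition on $W\ge0$ and $R\in[1,2]$, and write $\rho=\rho_k$. Put
$$
\phi(x)=\psi\big(\theta+(W-3)\mathbf 1+Rx\big),\qquad\gamma_i(z)=\frac{g_i(z)-\theta_i-W+3}R.
$$
The function $\phi$ is convex on $(-1,1)^m$ and $\|\nabla\phi\|_1\le2H$. The joint law of $(Z,\xi)$ is
$$
1_{\mathcal Z}(z)\,G_a(dz)\;e^{\phi(x)}\prod_i\rho(x_i)1\{x_i\ge\gamma_i(z)\}\,dx.\tag{5}
$$
For a function $v$ on $(-1,1)$, define
$$
\mathcal Sv(x)=-\frac{(v\rho)'(x)}{\rho(x)}=-v'(x)+\frac{2kx}{1-x^2}\,v(x).
$$
Fix smooth functions $\chi,\omega:\mathbb R\to[0,1]$. The function $\chi$ equals one on $[-\frac12,\frac12]$ and is supported in $[-\frac34,\frac34]$. The function $\omega$ equals one on $[-\frac34,\frac34]$ and is supported in $J=[-\frac78,\frac78]$.

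For $\beta\ge k$, put
$$
b_i=\min\{\beta(\xi_i-\gamma_i(Z)),1\},\qquad\alpha_i=1\{b_i<1\}.
$$
Thus $\alpha_i$ marks a nearly active constraint.

**Lemma 8 (Active-set inequality).** Let each $v_i$ be either $\omega$ or $x\mapsto(h_i-2x)\chi(x)$ with $|h_i|\le1$. Define
$$
\Sigma_v=\sum_i\Big[(1-b_i)\mathcal Sv_i(\xi_i)+\beta\alpha_iv_i(\xi_i)+b_iv_i(\xi_i)\partial_i\phi(\xi)\Big],\qquad N_v=\sum_i\alpha_i1\{\xi_i\in\operatorname{supp}v_i\}.
$$
Then $\mathbb E[\Sigma_v\mid Z]=\mathbb E[\sum_i\mathcal Sv_i(\xi_i)\mid Z]$. For $0<\lambda\le c/\beta$,
$$
\mathbb E\exp\big(\lambda\Sigma_v-C\lambda^2\beta^2N_v\big)\le1.\tag{6}
$$

*Proof.* We have
$$
\Sigma_v-\sum_i\mathcal Sv_i(\xi_i)=\sum_i\frac{\partial_i(b_iv_i\rho\,e^\phi)}{\rho\,e^\phi}.
$$
For fixed $z$, the function $b_iv_i\rho e^\phi$ vanishes at both ends of the interval $(\max\{\gamma_i(z),-1\},1)$. Integrating against (5) proves the identity.

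For (6), let $T_i(x)=x+\lambda v_i(x)$. This is an increasing diffeomorphism of $(-1,1)$ that preserves $J$. Let $\rho_i^\lambda$ be the image of $\rho$ under $T_i$. Replacing the noise densities in (5) by the $\rho_i^\lambda$ gives another probability law.

In that law, for fixed $z$, substitute $y_i=x_i+\lambda b_iv_i(x_i)$. This map fixes both ends of the interval above. Its derivative $1+\lambda(b_iv_i'+\beta\alpha_iv_i)$ lies in $[\frac12,\frac32]$. Therefore
$$
1=\mathbb E\Big[e^{\phi(y)-\phi(\xi)}\prod_ir_i\Big],\qquad r_i=\frac{\rho_i^\lambda(y_i)}{\rho(\xi_i)}\big(1+\lambda b_iv_i'(\xi_i)+\lambda\beta\alpha_iv_i(\xi_i)\big).\tag{7}
$$
Convexity gives $\phi(y)-\phi(\xi)\ge\lambda\sum_ib_iv_i(\xi_i)\partial_i\phi(\xi)$.

If $i$ is not counted by $N_v$, the substitution agrees locally with $T_i$, and $r_i=1$ exactly. For a counted index, put $x_i^*=T_i^{-1}(y_i)\in J$. Then
$$
x_i^*=\xi_i-\lambda(1-b_i)v_i(\xi_i)+O(\lambda^2),\qquad\rho_i^\lambda(y_i)=\frac{\rho(x_i^*)}{1+\lambda v_i'(x_i^*)}.
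$$
The first two derivatives of $\log\rho$ are $O(k)$ on $J$. Taylor's theorem gives
$$
\log r_i=\lambda\big[(1-b_i)\mathcal Sv_i(\xi_i)+\beta v_i(\xi_i)\big]+O(\lambda^2\beta^2)
$$
with a universal implied constant. Substitution in (7) proves (6). ∎

**Lemma 9 (Score bound).** Let $\|h\|_\infty\le1$ and $f_i(x)=h_i-2x$. There is a random variable $X$ with $\mathbb E[X\mid Z]=\mathbb E[\sum_i\mathcal Sf_i(\xi_i)\mid Z]$ and
$$
\mathbb Ee^{\lambda X}\le e^{C\lambda^2kH},\qquad0<\lambda\le c/k.
$$

*Proof.* We treat the outer noise values, count the nearly active constraints, and then treat the inner values.

*Outer values.* The normalizing factor of $\rho$ is $O(\sqrt k)$, and $(3/4)^{k/2}\le H/m$. Hence
$$
k^2\,\mathbb E\big[(1-\xi_i^2)^{-2}1\{|\xi_i|>\tfrac12\}\big]\le Ck^{5/2}(3/4)^k\le CH/m.\tag{8}
$$
Put $Y_i=\mathcal S((1-\chi)f_i)(\xi_i)$. These variables are independent and centered. They satisfy $Y_i\le C$ because $xf_i(x)\le0$ for $|x|\ge\frac12$. By (8), $\mathbb EY_i^2\le CH/m$. It follows that
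$$
\mathbb Ee^{\lambda\sum_iY_i}\le e^{C\lambda^2H},\qquad0<\lambda\le1.\tag{9}
$$
By (8), the binomial count $N_{\rm out}=\#\{i:|\xi_i|>\frac12\}$ also satisfies $\mathbb Ee^{N_{\rm out}}\le e^{CH/k}$.

*Nearly active constraints.* Choose $\beta$ to be a universal multiple of $k$ with $\beta\ge k$ and $|\mathcal S\omega|\le\beta/2$. Let $N=\sum_i\alpha_i1\{|\xi_i|\le\frac34\}$. For $v_i=\omega$,
$$
\Sigma_v\ge\tfrac\beta2N-\tfrac\beta2N_{\rm out}-2H,\qquad N_v\le N+N_{\rm out}.
$$
Apply (6) with $\lambda=t/\beta$ for a small universal $t\le1$. This gives $\mathbb E\exp(tN/4-tN_{\rm out})\le e^{2H/\beta}$. Cauchy–Schwarz yields $\mathbb Ee^{tN/8}\le e^{CH/k}$. By Jensen's inequality,
$$
\mathbb Ee^{rN}\le e^{CrH/k},\qquad0\le r\le t/8.\tag{10}
$$

*Inner values.* Now take $v_i=\chi f_i$, so that $N_v\le N$. Cauchy–Schwarz, (6) at $2\lambda$, and (10) give
$$
\mathbb Ee^{\lambda\Sigma_v}\le\big(\mathbb Ee^{4C\lambda^2\beta^2N}\big)^{1/2}\le e^{C'\lambda^2kH},\qquad0<\lambda\le c/k.
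$$
Set $X=\Sigma_v+\sum_iY_i$ and combine this with (9) by Cauchy–Schwarz. ∎

### C.3 Completion of the proof of Theorem 3

**Threshold shifts when $m>H$.** Fix an event $E$ and let $q(u)=Q_{a,u}(E)$. For $u'\le u$ in $\mathcal O$, the inclusion $K_{u'}\subseteq K_u$ and Lemma 7 give
$$
q(u')\le e^{H\|u-u'\|_\infty}q(u).\tag{11}
$$
The same holds for $1-q$, so $q$ is Lipschitz on $\mathcal O$. The vector $U$ lies in $\mathcal O$ and has a density.

Put $p=\mathbb Eq(U)$ and $\ell=\log(1/p)$. We claim that, for $0<p\le1/2$ and $\|h\|_\infty\le1$,
$$
\mathbb E\langle\nabla q(U),h\rangle\le CLp\sqrt\ell.\tag{12}
$$

First write $h=(h-\mathbf 1)+\mathbf 1$. By (11), the first part contributes at most $2Hp$. For the second part, integrate by parts in $W$. The boundary term at zero is nonpositive. The contribution is therefore at most $L\,\mathbb E[q(U)|\eta|]$, which is at most $CLp\sqrt\ell$ by (3). This proves (12) whenever $\sqrt\ell\ge c_1H/L$, where $c_1$ is a small universal constant.

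Suppose instead that $\sqrt\ell<c_1H/L$. Then $L<H$, so
$$
L^2\ge H\log(em/H)\ge\max\{H,kH/9\}.
$$
Consequently $\ell\le L^2$ and $\lambda=\sqrt\ell/L\le9c_1/k$. Choose $c_1$ so that Lemma 9 applies to this $\lambda$.

Now write $h=(h-2\xi)+2\xi$. Integration by parts in each $\xi_i$, Lemma 9, and (3) give
$$
\mathbb E\langle\nabla q(U),h-2\xi\rangle=\mathbb E\big[1_E(Z)X/R\big]\le\frac p\lambda\big(\ell+C\lambda^2kH\big)\le CLp\sqrt\ell.
$$
For the remaining part, put $n=\lceil4L^2\rceil$. Integration by parts in $R$ gives
$$
\mathbb E\langle\nabla q(U),\xi\rangle=\mathbb E[q(U)T],\qquad T=\frac{4n\xi_0}{1-\xi_0^2}.
$$
For $1\le r\le n/2$,
$$
\mathbb E|T|^r\le C\sqrt n\,(4n)^r\int|x|^re^{-nx^2/2}dx\le(Cnr)^{r/2}.
$$
Hölder's inequality with $r=1+\ell$ bounds $\mathbb E[q(U)T]$ by $p^{1-1/r}\sqrt{Cnr}\le CLp\sqrt\ell$. This proves (12).

Apply (12) to $\pm h$ and to complements. Every directional derivative of $p$ is then at most $CL\,I(p)$ in absolute value. Appendix A gives the comparison along any increasing threshold segment that starts at an admissible input.

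**Threshold shifts when $m\le H$.** Here the law of $U$ itself satisfies the comparison. By approximation it suffices to consider Lipschitz tests $q:\mathbb R^m\to[0,1]$. Write $h=(h-2\xi)+2\xi$ again.

Integration by parts in $R$ has a nonpositive boundary term. It bounds the second part by $2L\,\mathbb E[q(U)|\eta|]\le CLp\sqrt\ell$.

The first part equals $\mathbb E[q(U)\sum_i\mathcal Sf_i(\xi_i)/R]$. With $k=2$, the variables $\mathcal Sf_i(\xi_i)$ are independent, centered, bounded above, and of bounded variance. Thus $\mathbb E\exp(\lambda\sum_i\mathcal Sf_i(\xi_i))\le e^{Cm\lambda^2}$ for all $\lambda>0$. Since $R\ge1$ and $m\le L^2$, inequality (3) gives (12). Conditioning on $K_U$ is a post-processing of $U$.

**Center shifts.** Let $\theta''$ be the coordinatewise maximum of $\theta$ and $\theta'$. Pass through
$$
(a,\theta)\to(a,\theta'')\to(a',\theta'')\to(a',\theta').
$$
The outer steps are threshold shifts of the kind just treated. In the middle step the law of $U$ is fixed. The fixed-set comparison holds for each value of $U$ and survives mixing. Adding the three parameters proves the comparison.

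**Feasibility.** The event $|\eta|\le L$ has probability at least $1-e^{-L^2/2}\ge1-\delta$. On this event $U\in\mathcal O$ and $U\le\theta$. Lemma 7 shows that $K_U$ has positive occupancy. ∎

## D Proof of the lower bound

Rescaling the constraints changes $\varepsilon$ and $s$ by the same factor. Constraints may be repeated to reach exactly $m$. It suffices to give one instance for each term in $L$.

**Failure probability.** Take $d=1$, $a=0$, $\sigma=3$, $\varepsilon=1$, and $g(z)=(z,-z)$. Thresholds $(5,-1)$ and $(-1,5)$ give the disjoint sets $[1,5]$ and $[-5,-1]$. Their tightened sets have mass $\Phi(4/3)-\Phi(2/3)>e^{-2}$ and distance two from $a$. Both terms of (2) are thus at most two. The event $\{Z>0\}$ forces
$$
6/s\ge2\Phi^{-1}(1-\delta)\ge c\sqrt{\log(1/\delta)}.
$$
Since $D(m,H)\le\min\{\sqrt m,H\}$, this also settles the case of bounded $\min\{m,H\}$.

**Discrepancy.** Choose a small universal $c_2$ and then a sufficiently small universal $c_3$. Put
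$$
n=\lfloor c_3\min\{m,H\}\rfloor\ge1,\qquad m'=\lfloor m/2\rfloor,\qquad x=m'/n,\qquad t^2=c_2\min\{n,\log x\}.
$$
Then $x$ is large and $t\sqrt n\ge cD(m,H)$.

Let $V$ be an $m'\times n$ matrix of independent signs. Fix $v\in\{0,\pm1\}^n$ with at least $n/10$ nonzero entries. The binomial tail lower bound gives
$$
\Pr\big(|\langle V_i,v\rangle|\ge t\sqrt n\big)\ge ce^{-Ct^2}\ge cx^{-1/2}.
$$
All rows fail with probability at most $e^{-cn\sqrt x}<3^{-n}$. We can therefore fix $V$ so that $\|Vv\|_\infty\ge t\sqrt n$ for every such $v$.

Take $d=n$, $a=0$, $\sigma=1$, $g(z)=(Vz,-Vz)$, and $\varepsilon=t\sqrt n/3$. For $w\in\{\pm1\}^n$, choose the thresholds whose feasible set is
$$
K^w=\{z:\|V(z-w)\|_\infty\le2\varepsilon\}.
$$

These inputs are admissible. The second term of (2) is at most $3n/2$. For the first, let $S=\{y:\|Vy\|_\infty\le\varepsilon\}$. Šidák's inequality bounds the Gaussian mass of an intersection of symmetric slabs below by the product of their masses. It gives
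$$
G_0\{\|Vy\|_\infty\le\sqrt{2n\log x}\}\ge(1-1/x)^{m'}\ge e^{-2n}.
$$
Also $\|Vy\|_\infty\le\|y\|_1\le2n$ with probability at least $1/2$. Thus $G_0(C_2S)\ge e^{-2n}$ for some $C_2\ge1$ depending only on $c_2$. Symmetry and scaling give
$$
G_0(w+S)\ge e^{-n/2}G_0(S)\ge e^{-n/2}C_2^{-n}e^{-2n}\ge e^{-H}.
$$

Decode an output $Z$ as any $\hat w$ with $Z\in K^{\hat w}$, and arbitrarily if there is none. If $Z\in K^w$, then $\|V(w-\hat w)\|_\infty\le4\varepsilon<2t\sqrt n$. Hence $w$ and $\hat w$ differ in fewer than $n/10$ places. The expected fraction of wrong signs is at most $1/10+\delta\le1/5$.

Average over $w$ and over coordinates. There are two sign vectors that differ in one coordinate and whose error probabilities in that coordinate sum to at most $2/5$. Their output laws have total variation at least $3/5$. Their thresholds are at distance two, so scale $s$ bounds this total variation by $2/(s\sqrt{2\pi})$. Therefore $s\le2\le C\varepsilon/D(m,H)$. ∎

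## E Proof of the deformation comparison

We have $\Psi(g(z))\le\Gamma\varepsilon/2$ when $g(z)\le-\varepsilon\mathbf 1$, and $\Psi(g(z))\ge\Gamma\varepsilon$ when $z$ is infeasible. The infeasibility probability is at most $e^{H-\Gamma\varepsilon/2}=\delta$. The weight $1_{\mathcal Z}e^{-\Psi(g)}$ is log-concave, so the fixed-set comparison handles the center.

For the deformation, interpolate by $g^t=(1-t)g+t\bar g$. Fix $t\in[0,1]$ and put
$$
V(z)=\frac{\|z-a\|^2}{2\sigma^2}+\Psi(g^t(z)),\qquad w(z)=\nabla\Psi(g^t(z)),\qquad S(z)=\langle w(z),\bar g(z)-g(z)\rangle.
$$
Then $w\ge0$, $\|w\|_1\le\Gamma$, and $\frac d{dt}\widetilde P_{a,g^t}(E)=-\operatorname{Cov}(1_E,S)$.

Let $z\in\mathcal Z$, and let $y\in\mathcal Z$ be a point where every $g_i^t$ is differentiable. Write
$$
\mathcal B(z,y)=V(z)-V(y)-\langle\nabla V(y),z-y\rangle.
$$
The Bregman divergence of $\Psi$ is $\Gamma/\kappa$ times a KL divergence between softmax vectors. Convexity of $g^t$ and Pinsker's inequality therefore give
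$$
\mathcal B(z,y)\ge\frac{\|z-y\|^2}{2\sigma^2}+\frac{\|w(z)-w(y)\|_1^2}{2\Gamma\kappa}.
$$
With $\nu=\Delta_0\sqrt{\Gamma\kappa}+\sigma\Delta_1\Gamma$, it follows that
$$
|S(z)-S(y)|\le\Delta_0\|w(z)-w(y)\|_1+\Gamma\Delta_1\|z-y\|\le\nu\sqrt{2\mathcal B(z,y)}.
$$
Taking the supremum over all such $y$, define
$$
F_\lambda(z)=\sup_y\{V(y)+\langle\nabla V(y),z-y\rangle+\lambda S(y)\}.
$$
This function is jointly convex in $(z,\lambda)$. Almost everywhere on $\mathcal Z$,
$$
V+\lambda S\le F_\lambda\le V+\lambda S+\lambda^2\nu^2/2.
$$
By Prékopa's theorem, $\lambda\mapsto\log\int_{\mathcal Z}e^{-F_\lambda}$ is concave. Since $S$ is bounded, the two-sided estimate shows that its derivative at zero is $-\mathbb ES$. The tangent inequality and the upper estimate then give
$$
\mathbb Ee^{-\lambda(S-\mathbb ES)}\le e^{\lambda^2\nu^2/2}\qquad\text{for all real }\lambda.
$$
Apply (4) and integrate over $t$. The parameter $\nu\sqrt{\pi/2}$ is the stated one. ∎
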